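# The variance floor of polynomial control variates in lognormal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much conditional variance preliminary control variates can remove when they are polynomials of a Black–Scholes asset. They act as a low-pass filter whose cutoff is explicit and stays bounded as the degree grows. For digital and put payoffs near the money, we deduce the exact asymptotics of the residual variance as $\sigma^2T\to0$, for degrees at least of order $1/(\sigma^2T)$ and uniformly in the regression date. Geometric baskets and Gaussian jumps are also treated.

**Keywords.** Empirical regression, control variates, lower bounds, Stieltjes–Wigert polynomials.

**2020 Mathematics Subject Classification.** 65C05, 62G08, 41A10, 44A60.

## 1 Introduction

Ben Zineb and Gobet [5] reduce the estimation error in the empirical regression of $H$ on $X$ by first subtracting from $H$ a combination of conditionally centered variables, called preliminary control variates (PCV). Their error bound is governed by the conditional variance that remains. Their theory covers bounded PCVs, and they propose to extend it to polynomials, whose conditional expectations are explicit for the polynomial processes of [7]. The purpose of this work is to find the most that such an extension can deliver in the Black–Scholes model.

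When the control variates span a dense subspace, increasing their number can beat the Monte-Carlo rate [12]. Density fails here: the lognormal law is not determined by its moments [11], and polynomials are not dense in its $L_2$ space [2, 8]. Willems [13] expresses the $L_2$ distance from a call payoff to the polynomials of a given degree as a finite sum, and observes numerically that it is small at low volatility. We know of no asymptotic evaluation of this distance, even without conditioning. Glasserman and Yu [10] study a different obstruction, the number of paths needed to fit lognormal polynomials.

We prove that all polynomials together resolve the log-price up to the frequency $\pi/(3\sigma^2T)$, and no further. As $\sigma^2T\to0$, with $t/T$ fixed and the strike near the money, the best variance reduction factor is therefore of order $(\sigma^2T)^{-1/2}$ for a digital and $(\sigma^2T)^{-3/2}$ for a put, with explicit constants. With Gaussian jumps, the factor for the digital is at most $\pi/(\pi-2)$ in the short-maturity limit.

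Section 2 recalls the bound of [5] and states the results, which are proved in Section 3. Section 4 gives numerical values. The Appendix contains the potential estimates that locate the cutoff.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $S_u=S_0e^{bu+\sigma W_u}$, where $W$ is a Brownian motion, and let $0\le t<T$. The target is $m(x)=\mathbb E[H|X=x]$, with $X=S_t$ and $H=h(S_T)$. The polynomial PCVs are
$$P_k=S_T^k-\mathbb E[S_T^k|S_t],\qquad k\ge1.$$
Put $H^\alpha=H-\sum_{k=1}^n\alpha_kP_k$ and
$$V_n(h)=\inf_{\alpha}\mathbb E[\operatorname{Var}(H^\alpha|X)]=\inf_{\deg p\le n}\mathbb E[\operatorname{Var}(H-p(S_T)|X)].$$
The *floor* is $V_\infty=\inf_nV_n$, and the best variance reduction factor is $V_0/V_\infty$. We allow complex coefficients, which changes nothing when $h$ is real.

### 2.2 The PCV error bound

Take $N$ simulations, with empirical measure $\mu_N$. Regress on the indicators of $K$ disjoint cells, each of probability $1/K$ for $X$. Let $A_N$ be the expected squared $L_2(\mu_N)$ distance from $m$ to their span.

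**Theorem 2.1** ([5, Theorem 2.3]). *Consider $n$ conditionally centered PCVs bounded by $1$, and $|H|\le L$ with $L\ge1$. The PCV estimator $\tilde m_N$ with coefficients constrained by $|\alpha|_1\le L$ satisfies, for every $\varepsilon>0$ and a universal $C$,*
$$\mathbb E\|\tilde m_N-m\|^2_{L_2(\mu_N)}\le(1+\varepsilon)\Big(\frac KN\inf_{|\alpha|_1\le L}\mathbb E[\operatorname{Var}(H^\alpha|X)]+A_N\Big)+C(1+\varepsilon^{-1})L^4\frac{n\log(eN)}N.$$

The variance factor is intrinsic. For any deterministic $\alpha$, summing the variances of the cell averages shows that the regression of $H^\alpha$ has mean squared error exactly
$$\frac KN\big(1-(1-K^{-1})^N\big)\,\mathbb E[\operatorname{Var}(H^\alpha|X)]+A_N .$$
So $V_\infty$ limits polynomial PCVs even when the best coefficients are given for free.

### 2.3 Limits of polynomial PCVs

#### Heuristics

Put $s=\sigma\sqrt T$, $r=t/T$ and $G=W_T/\sqrt T$. Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. The monomial $S_T^k$ is a multiple of $e^{ksG}$, and $e^{ksx}\sqrt{\varphi(x)}$ is a Gaussian bump centered at $2ks$. Raising the degree adds bumps without refining their spacing. Frequencies above $\pi/(2s)$ should thus be out of reach. The true cutoff is lower, because the bumps occupy only a half-line.

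#### Notations and hypothesis

Define
$$\Xi_n=\Xi_n(s)=\frac2s\arcsin\Big(\frac12\sqrt{1-e^{-ns^2}}\Big),\qquad \Xi_\infty=\frac{\pi}{3s}.$$
We consider the digital and the normalized put,
$$h_0(x)=\mathbf 1_{x\le\kappa},\qquad h_1(x)=(1-x/\kappa)_+,\qquad \kappa=S_0e^{bT+sa}.$$
For $n\ge1$, the call $(x-\kappa)_+$ has residual variance $\kappa^2V_n(h_1)$. Our asymptotic regime is the following.

**(H)** $s\to0$, and the moneyness $a$ stays bounded.

#### Main theorems

**Theorem 2.2.** *Let $s>0$, $r\in[0,1)$, $1\le n\le\infty$ and $\Xi=\Xi_n$. Take $H=e^{i\xi G}$ with $\xi\in\mathbb R$, so that $V_0=1-e^{-(1-r)\xi^2}$.*

a) *If $|\xi|\ge\Xi$, then*
$$V_0-V_n\le(1-r)\,\xi^4\,\Xi^{-2}\,e^{-(|\xi|-\Xi)^2}.$$

b) *If $0<R\le\Xi-1$ and $|\xi|\le\Xi-R$, then*
$$V_n\le64(1-r)\,\xi^2\,\Xi^4R^{-2}e^{-R^2}.$$

For large $\Xi$, the ratio $V_n/V_0$ thus passes from almost $0$ to almost $1$ in a window of width $O(\sqrt{\log\Xi})$, whatever the regression date. When $ns^2$ is small, $\Xi_n\approx\sqrt n$, the cutoff of Hermite polynomials. In this sense, all polynomial PCVs together are worth $\pi^2/(9\sigma^2T)$ Hermite PCVs.

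The number $\Xi_n/\pi$ agrees with the known limiting density of points of the Stieltjes–Wigert ensemble at $G=0$ [9, Corollary 3.6]. Our proofs do not use this fact.

**Theorem 2.3.** *Assume (H), and let $ns^2$ stay bounded away from $0$, the value $n=\infty$ being allowed. For $\nu\in\{0,1\}$, uniformly in $r\in[0,1)$,*
$$V_n(h_\nu)\sim\frac{s^{2\nu}\varphi(a)}{\pi}\int_{\Xi_n}^\infty\frac{1-e^{-(1-r)\xi^2}}{\xi^{2\nu+2}}\,d\xi.\tag{1}$$
*In particular, if $r$ stays away from $1$,*
$$V_\infty(h_0)\sim\frac{3\varphi(a)}{\pi^2}\,\sigma\sqrt T,\qquad V_\infty(h_1)\sim\frac{9\varphi(a)}{\pi^4}\,(\sigma\sqrt T)^5.$$

Uniformity in $r$ matters in dynamic programming, where $T-t$ is one time step. If $1-r=o(s^2)$, then (1) gives $V_\infty(h_0)\sim\varphi(a)\sqrt{(1-r)/\pi}$. This is also the equivalent of $V_0(h_0)$, because $\int\mathcal N(1-\mathcal N)=\pi^{-1/2}$. Polynomial PCVs then remove a vanishing fraction of the variance.

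Negative powers and correlated assets do not remove the floor. Fix a positive definite $d\times d$ matrix $\Sigma$ and let, componentwise,
$$\log S_u=\log S_0+bu+\sigma\Sigma^{1/2}W_u,$$
with $W$ a $d$-dimensional Brownian motion. Fix $\beta\in\mathbb R^d$ with $\beta^\top\Sigma\beta=1$. The geometric basket $B_u=\prod_j(S_u^j)^{\beta_j}$ has volatility $\sigma$, and we define $a$ by $\mathbb P(B_T\le\kappa)=\mathcal N(a)$.

**Theorem 2.4.** *Let $V^\pm(h_\nu)$ be the infimum of $\mathbb E[\operatorname{Var}(h_\nu(B_T)-p(S_T)|S_t)]$ over all linear combinations $p$ of monomials with exponents in $\mathbb Z^d$. Put*
$$\chi=\min\Big\{\frac{l^\top\Sigma^{-1}l}{|l\cdot\beta|}:\ l\in\mathbb Z^d,\ l\cdot\beta\ne0\Big\}.$$
*Under (H), if $r$ stays away from $1$, then for $\nu\in\{0,1\}$,*
$$V^\pm(h_\nu)\sim\frac{s^{2\nu}\varphi(a)}{(2\nu+1)\pi}\Big(\frac{2s}{\pi\chi}\Big)^{2\nu+1}.$$

In particular, this is a lower bound for ordinary polynomials in $d$ assets. For $d=1$ we have $\chi=1$, so negative powers raise the cutoff only by the factor $3/2$.

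Finally, jumps keep the reduction factor bounded.

**Theorem 2.5.** *Let $S_u=S_0\exp(bu+\sigma W_u+\sum_{i\le N_u}J_i)$. Here $(N_u)$ is a Poisson process of intensity $\lambda>0$, the $J_i$ are i.i.d. nondegenerate Gaussian variables, and $W$, $(N_u)$, $(J_i)$ are independent. Fix the model, $r\in[0,1)$ and $a$, and keep $\kappa=S_0e^{bT+sa}$. Then*
$$\limsup_{T\to0}\frac{V_0(h_0)}{V_\infty(h_0)}\le\frac{\pi}{\pi-2}<2.76 .$$

This holds however small $\lambda$ is. For $\lambda=0$, the same ratio grows like $T^{-1/2}$ by Theorem 2.3.

## 3 Proofs

We use the following notation.

i) $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to complex $L_2(\varphi(x)dx)$, and $e_\xi(x)=e^{i\xi x}$. The space $E_n(s)$ is the span of the functions $e^{ksx}$ for integers $0\le k\le n$.

ii) The Mehler operator $O_u$, $0\le u\le1$, multiplies the $j$-th orthonormal Hermite coefficient $g_j$ of $g$ by $u^j$. It maps $e^{zx}$ to $e^{(1-u^2)z^2/2}e^{uzx}$.

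iii) We put $\|g\|_r^2=\mathbb E[\operatorname{Var}(g(G)|W_t)]=\sum_{j\ge1}(1-r^j)|g_j|^2$. This is a Hilbert norm on the space $\mathcal H$ of $L_2$ functions modulo constants.

The Hermite expansion gives, whenever the derivatives involved are in $L_2$,
$$\langle f,g\rangle_r=\langle f,g\rangle-\langle O_rf,g\rangle=\int_r^1\langle O_{\sqrt u}f',O_{\sqrt u}g'\rangle\,du,\tag2$$
$$(1-r)\operatorname{Var}g(G)\le\|g\|_r^2\le\min\big(\|g\|^2,(1-r)\|g'\|^2\big).\tag3$$
In particular,
$$\langle e_\xi,e_\eta\rangle_r=e^{-(\xi-\eta)^2/2}D(\xi\eta),\qquad D(y):=1-e^{-(1-r)y}.\tag4$$

For $\tau>0$, let $\rho=\sqrt{1-e^{-\tau}}$ and $\theta_\tau=2\arcsin(\rho/2)<\pi/3$, so that $s\Xi_n=\theta_{ns^2}$. Define the curve
$$\Gamma_\tau=\{-\operatorname{Log}\zeta:\ |\zeta-1|=\rho\},$$
which passes through $i\theta_\tau$. The closed disc $|\zeta-1|\le\rho$ lies in the open right half-plane. Its interior contains $[e^{-\tau},1]$ and the points $e^{-i\theta}$ with $|\theta|<\theta_\tau$. On its boundary, with $w=-\operatorname{Log}\zeta$,
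$$\zeta-e^{-\tau}=(\zeta-1)\bar\zeta,\qquad\text{hence}\qquad|e^w|\,|1-e^{w-\tau}|=|1-e^w|.\tag5$$

Our main tool, proved in the Appendix, concerns the products
$$M_k(z)=e^{-|z|^2/2}\prod_{j=0}^{k-1}|1-e^{sz-js^2}|.$$

**Proposition 3.1.**

(i) *If $k\ge0$, $\eta>0$ and $\Xi_k\le\eta\le\min(\xi,\pi/s)$, then $M_k(i\xi)\le(\xi/\eta)e^{-(\xi-\eta)^2/2}M_k(i\eta)$.*

(ii) *If $k\ge1$ and $0<\xi\le\Xi_k$, then $M_k(i\xi)\le e^{-(\Xi_k-\xi)^2/2}M_k(i\Xi_k)$.*

(iii) *If $k\ge1$ and $sz\in\Gamma_{ks^2}$, then $M_k(z)\ge M_k(i\Xi_k)/4$.*

### 3.1 Proof of Theorem 2.2

By conjugation we may assume $\xi\ge0$.

**Step 1: High frequencies, without conditioning.** We have $\mathbb E[e^{zG}e^{lsG}]=e^{z^2/2}e^{l^2s^2/2}e^{lsz}$. Hence there is a real, nonzero $Q_k\in E_k(s)$ such that
$$\mathbb E[e^{zG}Q_k(G)]=e^{z^2/2}\prod_{j=0}^{k-1}(1-e^{sz-js^2}).\tag6$$
The right side vanishes at $z=js$ for $j<k$, so the $Q_k$ are orthogonal. They are the classical Stieltjes–Wigert polynomials in $e^{sx}$.

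By (6), $|\langle e_\xi,Q_k\rangle|=M_k(i\xi)$. Let $\Xi_n(s)\le\eta\le\min(\xi,\pi/s)$. Apply Proposition 3.1(i) to each coefficient of $e_\xi$ with $k\le n$, and then Bessel's inequality to $e_\eta$. This yields
$$|\langle e_\xi,p\rangle|\le\frac\xi\eta\,e^{-(\xi-\eta)^2/2}\|p\|,\qquad p\in E_n(s).\tag7$$

**Step 2: Proof of a).** Let $\xi\ge\Xi$, $p\in E_n(s)$ and $0<u\le1$. We claim that
$$|\langle O_{\sqrt u}e_\xi,O_{\sqrt u}p'\rangle|\le\frac\xi\Xi\,e^{-(\xi-\Xi)^2/2}\|O_{\sqrt u}p'\|.\tag8$$
Recall that $O_{\sqrt u}e_\xi=e^{-(1-u)\xi^2/2}e_{\sqrt u\xi}$. If $u\xi<\Xi$, then $(1-u)\xi^2\ge(\xi-\Xi)^2$, and Cauchy–Schwarz gives (8).

If $u\xi\ge\Xi$, note that $O_{\sqrt u}p'\in E_n(s\sqrt u)$ and $\Xi_n(s\sqrt u)\le\Xi/\sqrt u\le\pi/(s\sqrt u)$. Apply (7) with $(s,\xi,\eta)$ replaced by $(s\sqrt u,\sqrt u\xi,\Xi/\sqrt u)$. Then (8) follows from
$$(1-u)\xi^2+(\sqrt u\xi-\Xi/\sqrt u)^2=\xi^2-2\xi\Xi+\Xi^2/u\ge(\xi-\Xi)^2.$$

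Insert (8) in (2) and use Cauchy–Schwarz in $u$:
$$|\langle e_\xi,p\rangle_r|\le\sqrt{1-r}\;\xi^2\,\Xi^{-1}e^{-(\xi-\Xi)^2/2}\|p\|_r .$$
This proves a), since $V_0-V_n$ is the supremum of $|\langle e_\xi,p\rangle_r|^2$ over $\|p\|_r\le1$.

**Step 3: Proof of b).** We use Hermite's contour formula for the interpolation remainder, applied in the exponent. Let $n<\infty$, $\tau=ns^2$, and put
$$F(z)=e^{z^2/2+sz}\prod_{j=1}^n(1-e^{sz-js^2}),\qquad z(\zeta)=-\frac{\operatorname{Log}\zeta}s,\qquad\zeta_0=e^{-is\xi}.$$
In the disc $|\zeta-1|\le\rho$, the zeros of $F(z(\zeta))$ are the points $e^{-js^2}$, $1\le j\le n$. They are simple and differ from $\zeta_0$. By the residue theorem,
$$\frac1{2\pi i}\oint_{|\zeta-1|=\rho}e^{z(\zeta)x}\,\frac{F(i\xi)}{F(z(\zeta))}\,\frac{d\zeta}{\zeta-\zeta_0}=e_\xi(x)-g(x),\tag9$$
where $g$ is a combination of the $e^{jsx}$, $1\le j\le n$. We bound three factors in (9).

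* Since $\|e^{z\cdot}\|=e^{(\operatorname{Re}z)^2}$, (5) and Proposition 3.1(iii) give, on the contour,
$$|F(z)|/\|e^{z\cdot}\|=M_n(z)\ge M_n(i\Xi)/4.$$
* For $v\ge0$, the quantity $|1-e^{i\theta-v}|$ increases with $\theta\in[0,\pi]$. So for $1\le\xi\le\Xi-R$, (5) at $w=i\theta_\tau$ and Proposition 3.1(ii) give
$$|F(i\xi)|=M_n(i\xi)\frac{|1-e^{is\xi-\tau}|}{|1-e^{is\xi}|}\le M_n(i\xi)\frac{\sin(s\Xi/2)}{\sin(s\xi/2)}\le\Xi\,e^{-R^2/2}M_n(i\Xi).$$
For $0\le\xi\le1$, the same monotonicity gives $|F(i\xi)|\le\sqrt e\,|F(i)|$.
* We have $\rho\le s\Xi$ and $|\zeta-\zeta_0|\ge2\sin(s\Xi/2)-2\sin(s\xi/2)\ge\frac{\sqrt3}2sR$.

Minkowski's inequality now gives
$$\|e_\xi-g\|\le8\sqrt{e/3}\;\Xi^2R^{-1}e^{-R^2/2}\le8\,\Xi^2R^{-1}e^{-R^2/2}.$$
As $g$ has no constant term, $i\xi g=p'$ for some $p\in E_n(s)$. Then b) follows from (3). For $n=\infty$, apply the finite case with $R-(\Xi_\infty-\Xi_n)$ in place of $R$ and let $n\to\infty$. ∎

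### 3.2 Proof of Theorem 2.3

Write $h_\nu(S_T)=f(G)$, where $f(x)=(1-e^{s(x-a)})^\nu\mathbf 1_{x\le a}$. The next statement will also serve for Theorem 2.4.

**Proposition 3.2.** *Assume (H), with $r\in[0,1)$ allowed to vary. Let $s\Xi$ stay between two positive constants and put $R=\Xi^{1/4}$. Let $\Pi$ be an orthogonal projection in a Hilbert space containing $\mathcal H$, such that*
$$\int_{|\xi|\le\Xi-R}\|(1-\Pi)e_\xi\|_r\frac{d\xi}{|\xi|}+\int_{|\xi|\ge\Xi+R}\|\Pi e_\xi\|_r\frac{d\xi}{|\xi|}=O\big(s^3\sqrt{1-r}\big).\tag{10}$$
*Then $\|(1-\Pi)f\|_r^2\sim\varphi(a)I/\pi$, where $I=s^{2\nu}\int_\Xi^\infty D(\xi^2)\xi^{-2\nu-2}d\xi$.*

Take for $\Pi$ the projection of $\mathcal H$ onto the closure of $E_n(s)$, and $\Xi=\Xi_n$. By Theorem 2.2, the left side of (10) is $O(\sqrt{1-r}\,\Xi^3e^{-R^2/2})$. So Theorem 2.3 follows from the proposition, which we now prove.

**Step 1: Reduction to high frequencies.** Put
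$$A(\xi)=\frac i\xi\Big(\frac s{s-i\xi}\Big)^\nu,\qquad f_J=\frac1{2\pi}\int_{|\xi|\in J}A(\xi)e^{-i\xi a}e_\xi\,d\xi .$$
For bounded intervals $J$, the integral converges in $\mathcal H$, because $|A(\xi)|\le1/|\xi|$ and $\|e_\xi\|_r\le|\xi|$.

The distribution $f'$ has Fourier transform $i\xi A(\xi)e^{-i\xi a}$. Up to a constant, $f-f_{[0,y]}$ is therefore the $L_2(dx)$ function with transform $A(\xi)e^{-i\xi a}\mathbf 1_{|\xi|>y}$. It tends to $0$ in $\mathcal H$ as $y\to\infty$. Cutting at $\Xi-R$ and $\Xi+R$, we may thus write $f=f_{\rm low}+f_{\rm mid}+f_{\rm high}$, and
$$(1-\Pi)f-f_{\rm high}=(1-\Pi)f_{\rm low}+(1-\Pi)f_{\rm mid}-\Pi f_{\rm high}.\tag{11}$$

The function $D$ is increasing and concave, with $D(0)=0$ and $D(1)\ge(1-r)/2$. Hence, for small $s$,
$$I\ge\tfrac13s^{2\nu}D(\Xi^2)\,\Xi^{-2\nu-1}\ge c(1-r)s^5,$$
$$|A(\xi)|^2D(\xi^2)\le s^{2\nu}|\xi|^{-2\nu-2}D(\xi^2)\le CI/\Xi\qquad\text{for }\Xi/2\le|\xi|\le2\Xi.\tag{12}$$
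By (10), the first and last terms on the right of (11) have norm $o(\sqrt I)$. By (12), $\|f_{\rm mid}\|_r\le CR\sqrt{I/\Xi}=o(\sqrt I)$.

**Step 2: The norm of $f_{\rm high}$.** By (4),
$$\|f_{\rm high}\|_r^2=\frac1{4\pi^2}\iint_{|\xi|,|\eta|\ge\Xi+R}A(\xi)\overline{A(\eta)}\,e^{ia(\eta-\xi)-(\eta-\xi)^2/2}D(\xi\eta)\,d\xi\,d\eta .$$
The bounds below show that this integral converges absolutely. Where $\xi\eta<0$, the integrand has modulus at most $(1-r)e^{-(\xi^2+\eta^2)/2}$, so this region contributes $o(I)$.

The remaining part equals $(4\pi^2)^{-1}\int e^{iay-y^2/2}Z(y)\,dy$, where
$$Z(y)=\int A(\xi)\overline{A(\xi+y)}\,D(\xi(\xi+y))\,d\xi .$$
Here $\xi$ and $\xi+y$ have the same sign and modulus at least $\Xi+R$. On this domain, the ratio
$$\frac{\overline{A(\xi+y)}\,D(\xi(\xi+y))}{\overline{A(\xi)}\,D(\xi^2)}$$
has modulus at most $(1+|y|)^3$. For fixed $y$ it tends to $1$, uniformly in $\xi$ and $r$. Both facts use that the quotient of the two values of $D$ lies between $1$ and $1+y/\xi$, by concavity.

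Together with (12), this gives $|Z(y)|\le2(1+|y|)^3I$ and $Z(y)/I\to2$. Since $\int e^{iay-y^2/2}dy=2\pi\varphi(a)$, dominated convergence yields $\|f_{\rm high}\|_r^2=(\varphi(a)/\pi+o(1))I$. ∎

### 3.3 Proof of Theorem 2.4

Now $G=W_T/\sqrt T$ is a standard Gaussian vector. The first identity in (2), and the bounds in (3) that involve no derivative, remain valid. The basket $B_T$ is a multiple of $e^{sv\cdot G}$, where $v=\Sigma^{1/2}\beta$ is a unit vector. We embed $\mathcal H$ through $g\mapsto g(v\cdot x)$, so that $e_\xi$ stands for $e^{i\xi v\cdot x}$. Put
$$\Lambda=\frac\pi s\,\Sigma^{-1/2}\mathbb Z^d,\qquad\Xi=\min_{\ell\in\Lambda,\ \ell\cdot v\ne0}\frac{|\ell|^2}{2|\ell\cdot v|}=\frac{\pi\chi}{2s}.$$
Let $\mathcal E$ be the $L_2$ closure of the span of the monomials, and let $\Pi$ be the projection onto $\mathcal E$ for $\|\cdot\|_r$. It suffices to check (10), since $D(\xi^2)\to1$ uniformly for $\xi\ge\Xi$. Constants below may depend on $\Sigma$, $\beta$ and the upper bound on $r$.

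We use the standard Fourier description of shift-invariant spaces [6]; see [4] for the related band-limited limit of Gaussian interpolation. Let $\hat g$ be the unitary Fourier transform of $g$ times the square root of the Gaussian density. Then $|\hat e_\xi|^2$ is the density of $\xi v+G/2$. The monomials are mapped to multiples of $e^{-|\eta|^2}$ times the characters of $\mathbb R^d/\Lambda$. Since $\sum_{\ell\in\Lambda}e^{-2|\eta+\ell|^2}$ is bounded above and below, a function $p\in L_2$ lies in $\mathcal E$ if and only if $e^{|\eta|^2}\hat p(\eta)$ is $\Lambda$-periodic.

**Step 1: High frequencies.** Let $\ell_0$ attain the minimum, with $c_0=\ell_0\cdot v/|\ell_0|>0$ independent of $s$. Let $\xi=\Xi+\delta$ with $\delta\ge0$. On the ball $|\eta-\xi v|\le c_0\delta/2$,
$$|\eta|^2-|\eta-\ell_0|^2\ge c_0\delta|\ell_0|.$$
So on this ball $|\hat p(\eta)|\le e^{-c_0\delta|\ell_0|}|\hat p(\eta-\ell_0)|$ for $p\in\mathcal E$. Splitting the scalar product along the ball, we get for small $s$
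$$|\langle e_\xi,p\rangle|\le\big(e^{-c_0\delta|\ell_0|}+\mathbb P(|G|>c_0\delta)^{1/2}\big)\|p\|\le Ce^{-\delta}\|p\|.$$
Also $\|O_re_\xi\|=e^{-(1-r^2)\xi^2/2}\le Ce^{-\delta}$. Taking $p$ centered and using (2) and (3), we obtain $\|\Pi e_\xi\|_r\le Ce^{-(|\xi|-\Xi)}$. Negative $\xi$ follow by conjugation.

**Step 2: Low frequencies.** Let $|\xi|\le\Xi-R$, and put $c_1=\min_{\ell\ne0}|\ell|/(4\Xi)$, which is independent of $s$. For $\ell\in\Lambda\setminus\{0\}$,
$$|\ell|^2-2|\xi\,\ell\cdot v|\ge|\ell|^2R/\Xi\ge4c_1R|\ell|.$$
On the ball $\mathcal B=\{|\eta-\xi v|\le c_1R\}$ we therefore have $|\eta+\ell|^2-|\eta|^2\ge2c_1R|\ell|$. In particular, the translates $\mathcal B+\ell$ are disjoint. Define $p\in\mathcal E$ by
$$\hat p(\eta+\ell)=e^{|\eta|^2-|\eta+\ell|^2}\hat e_\xi(\eta)\qquad(\eta\in\mathcal B,\ \ell\in\Lambda),$$
and $\hat p=0$ elsewhere. For small $s$,
$$\|e_\xi-p\|\le\mathbb P(|G|>2c_1R)^{1/2}+\Big(\sum_{\ell\ne0}e^{-4c_1R|\ell|}\Big)^{1/2}\le Ce^{-R}.$$
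Since also $\|e_\xi\|_r\le|\xi|$, we get $\|(1-\Pi)e_\xi\|_r\le C|\xi|^{1/2}e^{-R/2}$. With Step 1, this proves (10). ∎

### 3.4 Proof of Theorem 2.5

We use a classical fact [1, Chapters 1–2]: if a law is not determined by its moments, the sum of the squared moduli of its orthonormal polynomials is locally bounded on $\mathbb C$. This applies to $e^{J_1}$ by [11]. Hence every polynomial $q$ satisfies
$$\sup_{|z|\le9}|q(z)-\mathbb Eq(e^{J_1})|^2\le C\operatorname{Var}q(e^{J_1}).\tag{13}$$

Rescale so that $S_0e^{bT}=1$. Since $V_0\le1/4$, we need only consider polynomials $p$ with
$$V(p):=\mathbb E[\operatorname{Var}(H-p(S_T)|S_t)]\le1/4.$$
For these, $\mathbb E[\operatorname{Var}(p(S_T)|S_t)]\le1$. All bounds below are uniform in $p$.

**Step 1: One jump controls $p$.** Further conditioning can only decrease an expected conditional variance. Condition also on $W$, $N_t$ and $N_T$, and keep the event $\{N_t=0,N_T=1\}$, whose probability is at least $cT$. For small $T$ we have $\mathbb P(|\sigma W_T|\le1)\ge1/2$. So there is $y\in[-1,1]$ with $\operatorname{Var}p(e^{y+J_1})\le C/T$.

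By (13) for $q=p(e^y\cdot)$ and Cauchy's estimates, $|p'|+|p''|\le C/\sqrt T$ on $[0,2]$. Taylor's formula gives
$$p(e^{sx})=p(1)+\gamma x+O(T^{1/4})\quad\text{for }|x|\le T^{-1/8},\qquad\gamma=sp'(1)=O(1).$$

**Step 2: Without jumps, only the linear term acts.** Let $f=\mathbf 1_{(-\infty,a]}$ and $g=f-p(e^{s\cdot})$. Conditioning on $(S_t,N_T)$ and keeping $\{N_T=0\}$ gives
$$V(p)\ge e^{-\lambda T}\|g\|_r^2=\tfrac12e^{-\lambda T}\,\mathbb E|g(G)-g(G')|^2,$$
where $(G,G')$ is a standard Gaussian pair with correlation $r$. Restrict the expectation to $|G|,|G'|\le T^{-1/8}$. The first Hermite coefficient of $f$ is $-\varphi(a)$, so
$$V(p)\ge\|f-\gamma x\|_r^2-o(1)\ge\|f\|_r^2-(1-r)\varphi(a)^2-o(1).$$

Next, $\varphi^2\le\frac2\pi\mathcal N(1-\mathcal N)$. Indeed, the right side minus the left is even and vanishes at $0$ and at infinity. Its derivative is $2\varphi k$, where $k(0)=0$ and $k'(x)=(1-2/\pi-x^2)\varphi(x)$. It therefore increases and then decreases on $(0,\infty)$.

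By (3), it follows that $(1-r)\varphi(a)^2\le\frac2\pi\|f\|_r^2$. Thus $\liminf V_\infty\ge(1-2/\pi)\|f\|_r^2$. Finally $V_0\to\|f\|_r^2>0$, because $H$ is bounded and jumps have probability $O(T)$. ∎

## 4 Numerical values

The values below come from evaluating formulas; no simulation is involved.

### 4.1 Dimension 1

Take the digital with $a=0$ and $t=0$. Put $q=e^{-s^2}$ and $\prod_{j<k}(1-q^jy)=\sum_lc_{k,l}y^l$. Expanding in the basis (6) gives
$$V_\infty(h_0)=\frac14-\sum_{k\ge1}\frac{q^k}{\prod_{j=1}^k(1-q^j)}\Big(\sum_{l=0}^kc_{k,l}\,\mathcal N(-ls)\Big)^2 .$$
This is about $0.15$ for $s=1$ and $0.065$ for $s=1/2$. The leading term of Theorem 2.3 gives $0.12$ and $0.061$.

With the dates $t=1$, $T=2$ of [5] and $\sigma=20\%$, we have $V_0=1/6$, and the leading term of the floor is $0.034$. The best reduction factor is thus about $5$. For comparison, [5] reports a factor $50$ in simulation effort with hat functions and a smooth response.

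### 4.2 Dimension 2

Take two assets with equal volatilities and correlation $\varrho\in(-1,1)$, and a payoff on the first one. In Theorem 2.4 the minimum is attained at $l_1=1$, and
$$\chi=1+\frac{\operatorname{dist}(\varrho,\mathbb Z)^2}{1-\varrho^2}.$$
The second asset helps most at $\varrho=\pm1/2$. Even there, it lowers the leading term of $V^\pm(h_0)$ by only one quarter.

## 5 Conclusion and perspectives

Relaxing the boundedness assumption of [5] cannot bring the variance factor of polynomial PCVs below the floors found here. The obstruction lies in the spacing of the exponents. The fractional powers $S_T^{k/j}$ also have explicit conditional expectations, and Theorem 2.2 with $s/j$ in place of $s$ shows that they multiply the limiting cutoff by $j$.

Our results concern coefficients that do not depend on $X$, as in [5], and they leave aside the effect of fitting these coefficients on the sample. For ordinary polynomials in correlated assets we obtain only a lower bound, and the exact cutoff remains to be found.

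## A Appendix

The function $U_\tau$ below is the logarithmic potential of the zeros in (6), in the quadratic field of Bargmann's space [3].

**Lemma A.1.** *Let $L_w(v)=\log|1-e^{w-v}|$ and $U_\tau(w)=\int_0^\tau L_w(v)\,dv-|w|^2/2$. Then $U_\tau$ is constant on $\Gamma_\tau$. Moreover, if $\theta\in(0,\pi]$ and $\theta'$ lies between $\theta_\tau$ and $\theta$, then*
$$U_\tau(i\theta)\le U_\tau(i\theta')-(\theta-\theta')^2/2.$$

*Proof.* Outside $[0,\tau]+2\pi i\mathbb Z$ we have $2\partial_wU_\tau=\Psi(w)-\bar w$, where
$$\Psi(w)=-\int_0^\tau\frac{e^{w-v}}{1-e^{w-v}}\,dv,\qquad e^{\Psi(w)}=\frac{1-e^w}{1-e^{w-\tau}}.$$
On $\Gamma_\tau$, (5) gives $e^{\Psi(w)}=1/\bar\zeta=e^{\bar w}$. So $\Psi(w)-\bar w$ is continuous on $\Gamma_\tau$ with values in $2\pi i\mathbb Z$. It is real at $w=-\log(1+\rho)$, hence it vanishes identically. The gradient of $U_\tau$ is therefore zero on $\Gamma_\tau$, and in particular at $i\theta_\tau$. This proves the first claim.

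For $0<\theta<2\pi$,
$$\frac{d^2}{d\theta^2}U_\tau(i\theta)=-1-\operatorname{Re}\Big(\frac1{1-e^{i\theta-\tau}}-\frac1{1-e^{i\theta}}\Big)\le-1,$$
because $\operatorname{Re}\frac1{1-z}$ exceeds $1/2$ in the unit disc and equals $1/2$ on its boundary. Taylor's formula at $\theta'$ gives the second claim. ∎

**Proof of Proposition 3.1.** For $k=0$, (i) follows from $\xi^2-\eta^2\ge(\xi-\eta)^2$. Let $k\ge1$, $\tau=ks^2$ and $w=sz$. Then
$$\log M_k(z)=s^{-2}U_\tau(w)+\Delta(w),\qquad\Delta(w)=\sum_{j=0}^{k-1}L_w(js^2)-s^{-2}\int_0^\tau L_w(v)\,dv.$$

For $0<\theta_1\le\theta_2\le\pi$, the function
$$L_{i\theta_2}(v)-L_{i\theta_1}(v)=\frac12\log\frac{\cosh v-\cos\theta_2}{\cosh v-\cos\theta_1}$$
is nonnegative and nonincreasing in $v\ge0$. Its value at $0$ is at most $\log(\theta_2/\theta_1)$. Comparing its Riemann sum with its integral gives
$$0\le\Delta(i\theta_2)-\Delta(i\theta_1)\le\log(\theta_2/\theta_1).$$
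With Lemma A.1, this proves (ii), and also (i) when $\xi\le\xi_0:=\pi/s$.

If $\xi>\xi_0$, each factor of the product at $\xi$ is at most its value at $\xi_0$. Hence $M_k(i\xi)\le e^{-(\xi^2-\xi_0^2)/2}M_k(i\xi_0)$. Then (i) follows from $\xi^2-\xi_0^2+(\xi_0-\eta)^2\ge(\xi-\eta)^2$.

For (iii), let $w=-\operatorname{Log}\zeta\in\Gamma_\tau$. As $|1-e^{w-v}|^2$ is convex in $e^{-v}$, the function $L_w$ is nonincreasing and then nondecreasing on $[0,\tau]$. Consequently
$$\min L_w-L_w(\tau)\le\Delta(w)\le L_w(0)-\min L_w .$$
For $x\in[e^{-\tau},1]$ we have $x-e^{-\tau}\le\rho-(1-x)\le|\zeta-x|$. So $|\zeta-e^{-\tau}|\le2|\zeta-x|$, which gives $\Delta(w)\ge-\log2$.

At $w=i\theta_\tau$ we have $L_w(0)=\log(2\sin(\theta_\tau/2))$ and $\min L_w\ge\log\sin\theta_\tau$. Thus $\Delta(i\theta_\tau)\le-\log\cos(\theta_\tau/2)\le\log2$. Since $U_\tau$ is constant on $\Gamma_\tau$, (iii) follows. ∎

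## Bibliography

[1] N.I. Akhiezer, *The classical moment problem and some related questions in analysis*, Oliver and Boyd, 1965.

[2] S. Asmussen, P.-O. Goffard and P.J. Laub, Orthonormal polynomial expansions and lognormal sum densities, arXiv:1601.01763 (2016).

[3] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, *Comm. Pure Appl. Math.* **14** (1961), 187–214.

[4] B.J.C. Baxter and N. Sivakumar, On shifted cardinal interpolation by Gaussians and multiquadrics, *J. Approx. Theory* **87** (1996), 36–59.

[5] T. Ben Zineb and E. Gobet, Preliminary control variates to improve empirical regression methods, *Monte Carlo Methods Appl.* **19** (2013), 331–354.

[6] C. de Boor, R.A. DeVore and A. Ron, Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$, *Trans. Amer. Math. Soc.* **341** (1994), 787–806.

[7] C. Cuchiero, M. Keller-Ressel and J. Teichmann, Polynomial processes and their applications to mathematical finance, *Finance Stoch.* **16** (2012), 711–740.

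[8] O.G. Ernst, A. Mugler, H.-J. Starkloff and E. Ullmann, On the convergence of generalized polynomial chaos expansions, *ESAIM Math. Model. Numer. Anal.* **46** (2012), 317–339.

[9] P.J. Forrester, Global and local scaling limits for the $\beta=2$ Stieltjes–Wigert random matrix ensemble, arXiv:2011.11783 (2020).

[10] P. Glasserman and B. Yu, Number of paths versus number of basis functions in American option pricing, *Ann. Appl. Probab.* **14** (2004), 2090–2119.

[11] C.C. Heyde, On a property of the lognormal distribution, *J. Roy. Statist. Soc. Ser. B* **25** (1963), 392–393.

[12] F. Portier and J. Segers, Monte Carlo integration with a growing number of control variates, *J. Appl. Probab.* **56** (2019), 1168–1186.

[13] S. Willems, Asian option pricing with orthogonal polynomials, *Quant. Finance* **19** (2019), 605–618.
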